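# LIPSCHITZ RIGHT INVERSES AND THE PROXIMAL POINT METHOD UNDER CLARKE'S RANK CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T:\mathbb R^n\to\mathbb R^m$ be Lipschitz near a zero at which all matrices in its generalized Jacobian are surjective. Then $T$ is metrically regular there, and the proximal point method with small proximal terms has linearly convergent sequences. We ask whether the solutions of $T(x)=p$, and the iterates, can be chosen as Lipschitz functions of the data. We prove that this is guaranteed exactly when $m=1$ or $m=n$. For all $n>m\ge2$ we construct such a mapping with no Lipschitz local right inverse, and another whose zero set has Hausdorff dimension greater than $n-m$. A Hölder local right inverse always exists, but for $n>m\ge3$ its exponent cannot in general be taken close to one.

## 1. INTRODUCTION

This paper is concerned with the equation

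$$T(x)=p, \tag{1.1}$$

where $T:\mathbb R^n\to\mathbb R^m$ is locally Lipschitz, $T(\bar x)=0$, and $p$ is close to $0$. For this equation, the general proximal point method of Aragón Artacho, Dontchev and Geoffroy [1] reads

$$g_k(x_{k+1}-x_k)+T(x_{k+1})=p\quad\text{for }k=0,1,2,\dots \tag{1.2}$$

The functions $g_k:\mathbb R^n\to\mathbb R^m$ vanish at the origin and have small Lipschitz constants on a common neighborhood of it.

By [1, Theorem 3.1], metric regularity of $T$ ensures that some sequence satisfying (1.2) converges linearly. By [1, Theorem 4.4], strong regularity makes this sequence locally unique. For a smooth $T$ the first case reduces to the second. After freezing $n-m$ suitable coordinates the equation is strongly regular, and the iterates become Lipschitz functions of $(x_0,p)$, uniformly in $k$.

For a nonsmooth $T$, metric regularity alone cannot give this. The mapping $\zeta\mapsto\zeta^2/|\zeta|$ of the complex plane does not even have a continuous right inverse near $0$. The standard hypothesis that excludes such examples is Clarke's *rank condition*: every matrix in the generalized Jacobian $\partial T(\bar x)$ is surjective.

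We prove that, for $n>m\ge2$, the rank condition does not yield a Lipschitz right inverse, even when $T$ is differentiable everywhere. For our example, no choice of the functions $g_k$ and no rule for selecting convergent iterates makes them uniformly Lipschitz in $p$. In the same dimensions the solution set need not be a Lipschitz manifold of dimension $n-m$, since its Hausdorff dimension can be larger.

For $m=n$ a Lipschitz inverse is given by Clarke's theorem [6]. Pourciau [14] obtained openness for $m\le n$. Dontchev [8] conjectured that there is a continuous right inverse which is calm at the reference point, and the existence of a continuous right inverse was established by Arutyunov, Izmailov and Zhukovskiy [4]. The reduction to Clarke's theorem by a linear choice of coordinates was studied by Izmailov [12], Dorsch et al. [9], and Bartl and Fabian [5], and it is known to fail in general. That failure does not exclude a nonlinear Lipschitz right inverse, and as far as we know this question has remained open. For the method (1.2), uniformity in $p$ and the Aubin property of the set of convergent sequences are treated in [2] and [3]. The Aubin property compares two values of the data at a time, whereas a selection must be consistent for all of them.

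Our construction bends curves on successively smaller scales, as in the convex integration of Nash and Gromov [10]. The way in which progress is forced at every point of a curve is inspired by the game of Kohn and Serfaty [13]. The final contradiction resembles the classical obstruction to a cross-section of a flow by almost closed orbits [15].

Section 2 contains background and two lemmas on modifying a mapping near a curve. The main result is proved in Section 3. Section 4 treats Hausdorff dimension and Hölder exponents, and Section 5 returns to the proximal point method.

## 2. METRIC REGULARITY AND THE RANK CONDITION

Norms are Euclidean, and matrices carry the operator norm. The generalized Jacobian $\partial T(x)$ is the convex hull of the limits of $DT(x')$ as $x'\to x$ through points of differentiability. A *right inverse* of $T$ on a set is a function $\varphi$ on that set with $T(\varphi(p))=p$. A *local retraction* at a zero $\bar x$ is a function from a neighborhood of $\bar x$ into $T^{-1}(0)$ that fixes the zeros in this neighborhood.

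**Definition 2.1.** A locally Lipschitz mapping $T$ satisfies the *rank condition* at $\bar x$ if every matrix in $\partial T(\bar x)$ is surjective. It satisfies the *uniform rank condition* if one compact convex set of surjective matrices contains $\partial T(x)$ for all $x\in\mathbb R^n$.

Suppose that $C^1$ mappings with derivatives in a compact convex set $\mathcal K$ converge uniformly to $T$. Then $\partial T(x)\subset\mathcal K$ for all $x$. Indeed, the derivatives of the mollifications of $T$ lie in $\mathcal K$, and they converge to $DT(x)$ wherever it exists.

**Theorem 2.2** (Clarke [6]). *If $m=n$ and the rank condition holds at $\bar x$, then $T$ is a bi-Lipschitz homeomorphism between neighborhoods of $\bar x$ and $T(\bar x)$.*

The next statement contains the known facts that the rank condition implies metric regularity, openness, and the existence of a continuous right inverse [4]. We include a short proof, which also gives a Hölder estimate.

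**Proposition 2.3.** *Let the rank condition hold at a zero $\bar x$ of $T$. Then there are a constant $\kappa$ and a Hölder function $\pi$, defined near $(\bar x,0)$, such that*

$$T(\pi(x,p))=p,\qquad \|\pi(x,p)-x\|\le\kappa\|T(x)-p\|.$$

*Under the uniform rank condition, $\pi$ can be taken defined and continuous on $\mathbb R^n\times\mathbb R^m$. In that case every level set of $T$ is connected.*

*Proof.* By upper semicontinuity of $\partial T$ and the mean value theorem [7, Section 2.6], there is a compact convex set $\mathcal K$ of surjective matrices such that $T(x')-T(x)\in\mathcal K(x'-x)$ on a ball around $\bar x$. In the uniform case this holds on $\mathbb R^n$.

For each unit vector $w$, the compact convex set $\{A^{\mathsf T}w: A\in\mathcal K\}$ can be strictly separated from $0$. A partition of unity on the sphere therefore gives a positively homogeneous Lipschitz function $H$ with $\langle w,AH(w)\rangle\ge\|w\|^2$ for all $A\in\mathcal K$. For small $\theta>0$ there is $\rho\in(0,1)$ such that $\|w-\theta AH(w)\|\le\rho\|w\|$.

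Hence the step $x\mapsto x-\theta H(T(x)-p)$ reduces the residual by the factor $\rho$. For data near $(\bar x,0)$ its iterates $\pi_j(x,p)$ stay in the ball and converge to a point $\pi(x,p)$ with the two displayed properties. Locally $\|\pi_j-\pi\|\le C\rho^j$, and $\pi_j$ has Lipschitz constant at most $M^j$ for some $M>1$. Thus

$$\|\pi(\xi)-\pi(\xi')\|\le M^j\|\xi-\xi'\|+2C\rho^j\quad\text{for all }j,$$

which gives the Hölder exponent $\log\rho/\log(\rho/M)$. In the uniform case, $T^{-1}(p)$ is the image of $\mathbb R^n$ under $\pi(\cdot,p)$. $\square$

The constructions take place in $\mathbb R^3$. We write its points as $x=(u,z)$ with $u\in\mathbb R^2$, and put $P(u,z)=u$. The last coordinate is called the height and is indicated by the subscript $3$. An *ascending arc* is a $C^1$ mapping $\Gamma:[0,1]\to\mathbb R^3$ with $\Gamma_3'>0$.

Let $\mathcal V$ be an open convex set of $2\times3$ matrices of norm at most $L$, and let $W\subset\mathbb R^3$ be open. Let $f:\mathbb R^3\to\mathbb R^2$ be $C^1$ with $Df\in\mathcal V$ everywhere. A *modification of $f$ in $W$* is a $C^1$ mapping with derivative everywhere in $\mathcal V$ that equals $f$ outside a compact subset of $W$. In both lemmas below, $\Gamma$ is an ascending arc in $W$, and $A:[0,1]\to\mathcal V$ is continuous with

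$$A(t)\Gamma'(t)=(f\circ\Gamma)'(t).$$

**Lemma 2.4** (Adjusting the derivative). *For every $\eta>0$ there is a modification $\tilde f$ of $f$ in $W$ such that $\tilde f\circ\Gamma=f\circ\Gamma$ and $\|D\tilde f(\Gamma(t))-A(t)\|<\eta$ for all $t$.*

*Proof.* Parametrize the arc by height as $(\gamma(z),z)$, $z\in J$, and extend $\gamma$ to a $C^1$ function on $\mathbb R$. Along the arc, $A-Df$ annihilates $(\gamma',1)$. It therefore has the form $[N_0,-N_0\gamma']$ with a continuous $2\times2$ matrix $N_0$. Approximate $N_0$ on $J$ by a smooth $N$, defined on $\mathbb R$, so that

$$\hat A(z):=Df(\gamma(z),z)+[N(z),-N(z)\gamma'(z)]$$

lies in $\mathcal V$ and within $\eta$ of $A$ on $J$.

Choose a compact interval $J'$, with $J$ in its interior, on which $\hat A(z)\in\mathcal V$ and $(\gamma(z),z)\in W$. Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $J$, and supported in $J'$. For $\nu>0$ choose a smooth $\chi:[0,\infty)\to[0,1]$ with

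$$\chi=1\text{ near }0,\qquad \chi=0\text{ on }[\nu,\infty),\qquad |r\chi'(r)|\le\nu. \tag{2.1}$$

This is possible because $1/r$ is not integrable at $0$. Put

$$\tilde f(u,z)=f(u,z)+\beta(z)\,\chi(\|u-\gamma(z)\|)\,N(z)(u-\gamma(z)).$$

On the support of the added term, uniformly as $\nu\to0$,

$$D\tilde f=(1-\beta\chi)\,Df(\gamma(z),z)+\beta\chi\,\hat A(z)+o(1).$$

These convex combinations lie in a fixed compact subset of $\mathcal V$. So $\tilde f$ is a modification for small $\nu$. On the arc, $\tilde f=f$ and $D\tilde f=\hat A$. $\square$

**Lemma 2.5** (Bending the arc). *Suppose that the ball of radius $4\rho$ around each $A(t)$ lies in $\mathcal V$. Let ascending arcs $\Gamma^j$ converge uniformly to $\Gamma$ and satisfy*

$$L\,\|(\Gamma^j)'(t)-\Gamma'(t)\|\le\rho\,(\Gamma^j_3)'(t)\quad\text{for all }t. \tag{2.2}$$

*Then, for large $j$, the arc $\Gamma^j$ lies in $W$ and there is a modification $f_j$ of $f$ in $W$ with $f_j\circ\Gamma^j=f\circ\Gamma$.*

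*Proof.* By Lemma 2.4 we may assume that $\|Df(\Gamma(t))-A(t)\|<\rho$. Then the ball of radius $2\rho$ around $Df(x)$ lies in $\mathcal V$ for all $x$ in a neighborhood $W'\subset W$ of the arc. Fix a smooth $\beta:\mathbb R^3\to[0,1]$, compactly supported in $W'$ and equal to $1$ near the arc.

The functions $f\circ\Gamma-f\circ\Gamma^j$ tend uniformly to zero. Their derivatives are

$$Df(\Gamma^j)\big(\Gamma'-(\Gamma^j)'\big)+\big(Df(\Gamma)-Df(\Gamma^j)\big)\Gamma',$$

of norm at most $\rho(\Gamma_3^j)'+o(1)$. By (2.2), $(\Gamma^j_3)'$ is bounded below by a positive number independent of $j$. Regarded as functions of $z=\Gamma^j_3(t)$, they therefore have derivatives of norm at most $\rho+o(1)$.

Extend them to $C^1$ functions $\Delta_j$ on $\mathbb R$ that keep this derivative bound and tend uniformly to zero. Then $f_j(x)=f(x)+\beta(x)\Delta_j(z)$ satisfies $\|Df_j-Df\|\le\rho+o(1)$, and it has the required properties for large $j$. $\square$

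## 3. A MAPPING WITHOUT A LIPSCHITZ RIGHT INVERSE

Our main result is the following.

**Theorem 3.1.** *Let $n>m\ge2$. There is an everywhere differentiable Lipschitz mapping $T:\mathbb R^n\to\mathbb R^m$, with $T(0)=0$, that satisfies the uniform rank condition and has no Lipschitz right inverse on any neighborhood of $0$.*

*Proof.* It suffices to treat $n=3$, $m=2$. The general case follows by passing to

$$(x,x',x'')\mapsto(T(x),x')\quad\text{on }\mathbb R^3\times\mathbb R^{m-2}\times\mathbb R^{n-m-1}. \tag{3.1}$$

We shall force a right inverse with a given Lipschitz constant to lose height along each side of a triangle.

*Step 1. The matrices.* For a unit vector $a\in\mathbb R^2$ and $s\ge0$, put

$$A_{a,s}(u,z)=u-s(\langle a,u\rangle+z)a,\qquad v_{a,s}=(sa,1-s).$$

Then $A_{a,0}=P$ and $\|v_{a,s}\|\ge1/\sqrt2$. For every $y\in\mathbb R^2$,

$$A_{a,s}^{-1}(y)=(y,-\langle a,y\rangle)+\mathbb R\,v_{a,s}. \tag{3.2}$$

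Let $\delta=1/500$, and let $e_1,e_2,e_3$ be unit vectors in $\mathbb R^2$ with sum zero. Define

$$E_i=\big\{e_i,\ -\delta e_i\pm\sqrt{1-\delta^2}\,e_i^\perp\big\},\qquad \Lambda_i(u,z)=(u,\,z+10\delta\langle e_i,u\rangle).$$

The elements $a_1=e_i,a_2,a_3$ of $E_i$ are pairwise nonparallel unit vectors, and

$$2\delta a_1+a_2+a_3=0,\qquad \langle a_l,e_i\rangle\ge-\delta. \tag{3.3}$$

Let $\mathcal A$ be the convex hull of $P$ and the nine matrices $A_{a,1}\Lambda_j$ with $a\in E_j$. We claim that all its elements are surjective. It is enough to find, for each unit $w$, a number $z$ such that $\langle w,A(w,z)\rangle>0$ for the ten generators. For $P$ this quantity is $1$. For the others it is

$$1-\langle a,w\rangle^2-(z+10\delta\langle e_j,w\rangle)\langle a,w\rangle. \tag{3.4}$$

The six lines $\mathbb Re_j$, $\mathbb Re_j^\perp$ are spaced by $30^\circ$. Let $i$ be the index of one nearest to $w$, and take $z=-10\delta\langle e_i,w\rangle+z'$ with $|z'|<1/100$.

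If $j\ne i$ and $a\in E_j$, the lines of $a$ and $w$ make an angle of at least $14^\circ$. So (3.4) exceeds $1/20-20\delta-|z'|>0$. If $j=i$, then (3.4) equals $1-\langle a,w\rangle^2-z'\langle a,w\rangle$. At most one $a\in E_i$ is parallel to $w$, so a small $z'$ of suitable sign makes all three values positive. This proves the claim.

Fix a bounded open convex set $\mathcal U\supset\mathcal A$ whose closure consists of surjective matrices, and put $K=\sup_{A\in\mathcal U}\|A-P\|$. These will not depend on any later choice.

*Step 2. An arc that moves fast everywhere.* Fix $S\ge1$, $\eta\in(0,\delta/3)$ and an index $i$. Write $e=e_i$ and

$$\mathcal V=\{A:\ A\Lambda_i\in\mathcal U,\ \ \langle u,A(u,0)\rangle>0\text{ for all }u\ne0\}.$$

This set is bounded, open and convex. Since $P\Lambda_i=P$, it contains $A_{a,s}$ for $a\in E_i$ and $0\le s<1$. Let $W$ be the open $\eta$-neighborhood of the segment from $0$ to $(e,3\delta)$.

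We construct a modification $f$ of $P$ in $W$ and an ascending arc $\Gamma$ in $W$ such that $\Gamma(0)=0$, $f(\Gamma(t))=te$, and, for every $t$,

$$Df(\Gamma(t))\xi=e,\quad\|\xi\|\le2S\quad\Longrightarrow\quad\xi_3<\Gamma_3'(t). \tag{3.5}$$

Let $R=3S+3$, and consider the tripod $Y=\{ra: a\in E_i,\ 0\le r<1\}$. For $\omega=ra\in Y$ and $\mu>0$ put

$$\psi(\omega)=\sqrt{1-r},\qquad \tau(\omega,\mu)=\big(e+R\omega,\ 2\delta+\mu\psi(\omega)\big).$$

The vectors $\tau(\omega,\mu)$ will be the velocities of our arcs. We have

$$\tau(\omega,\mu)=(e,-\langle a,e\rangle)+\sigma v_{a,s},\qquad \sigma=Rr+2\delta+\mu\psi(\omega)+\langle a,e\rangle,\qquad s=\frac{Rr}{\sigma}. \tag{3.6}$$

By (3.3), $\sigma\ge Rr+\delta$, so $0\le s\le R/(R+\delta)$. The matrix $A(\omega,\mu):=A_{a,s}$ equals $P$ at $\omega=0$, is continuous in $(\omega,\mu)$, and maps $\tau(\omega,\mu)$ to $e$. It stays in a compact subset of $\mathcal V$. Hence one number $\rho>0$ serves in Lemma 2.5 for all these matrices.

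Choose continuous nonnegative $1$-periodic functions $b_0,b_1,b_2,b_3$ with disjoint supports and with means $1,2\delta,1,1$. For small $h>0$ define

$$\ell(\omega,\theta)=\omega+\min\{r,h(1-r)\}\,(b_0(\theta)-1)\,a+\max\{h(1-r)-r,0\}\sum_{l=1}^3b_l(\theta)a_l .$$

This function is continuous on $Y\times\mathbb R$. By (3.3) its mean in $\theta$ is $\omega$. Also

$$\|\ell(\omega,\theta)-\omega\|\le Ch(1-r), \tag{3.7}$$

with $C$ depending only on the functions $b_l$.

Let $r_0=h/(1+h)$. For $r\le r_0$, the first two terms of $\ell$ add up to $rb_0(\theta)a$, and at most one $b_l(\theta)$ is nonzero. For $r\ge r_0$, we have $\ell=\big(r+h(1-r)(b_0-1)\big)a$ with a nonnegative coefficient. In both cases $\ell$ takes values in $Y$ when $Ch<1$, and $\|\ell(\omega,\cdot)\|$ is not constant. Its mean is at least $r$, so strict concavity of the square root gives

$$\vartheta(\omega):=\frac1{\psi(\omega)}\int_0^1\psi(\ell(\omega,\theta))\,d\theta<1.$$

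The function $\vartheta$ is continuous, and for $r\ge r_0$ it has the constant value $\int_0^1\sqrt{1-h(b_0-1)}\,d\theta$. Therefore $\bar\vartheta:=\sup_Y\vartheta<1$.

Now consider the loop of velocities

$$\tau^+(\omega,\mu,\theta)=\tau\big(\ell(\omega,\theta),\ \mu/\vartheta(\omega)\big).$$

Its mean in $\theta$ is exactly $\tau(\omega,\mu)$. By (3.7), both $\psi(\ell)/\psi(\omega)$ and $\vartheta(\omega)$ are $1+O(h)$, uniformly on $Y$. Since $\tau_3^+\ge2\delta$, it follows that

$$\|\tau^+-\tau\|\le C'h\,\tau_3^+,$$

where $C'$ does not depend on $h,\omega,\mu,\theta$. Fix $h$ so small that $LC'h\le\rho$.

Start with $f=P$, $\omega(t)\equiv0$, $\mu(t)\equiv\delta$ and $\Gamma(t)=t(e,3\delta)$. Suppose that we have a modification $f$ and an arc $\Gamma$ in $W$ with

$$\Gamma(0)=0,\qquad f(\Gamma(t))=te,\qquad \Gamma'(t)=\tau(\omega(t),\mu(t)),$$

where $\omega$ and $\mu$ are continuous. By periodic averaging, the arcs

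$$\Gamma^j(t)=\int_0^t\tau^+(\omega(t'),\mu(t'),jt')\,dt'$$

converge uniformly to $\Gamma$, and they satisfy (2.2). Lemma 2.5, with $A(t)=A(\omega(t),\mu(t))$, gives a new pair $(f,\Gamma)$ of the same kind. At every $t$, the value of $\mu$ has been multiplied by at least $1/\bar\vartheta$. After finitely many repetitions $\mu\ge R$ on $[0,1]$. Then in (3.6) we have $\sigma\ge Rr+R\sqrt{1-r}\ge R$.

Suppose that $A(t)\xi=e$ and $\|\xi\|\le2S$. By (3.2),

$$\xi=(e,-\langle a,e\rangle)+\sigma'v_{a,s},\qquad |\sigma'|\le\sqrt2\,(2S+\sqrt2)<R.$$

Since $s<1$, comparison with (3.6) gives $\xi_3<\Gamma'_3(t)$. By compactness, this implication persists for all matrices sufficiently close to $A(t)$, uniformly in $t$. A final application of Lemma 2.4 yields (3.5).

*Step 3. The arc cannot be overtaken.* The vertical translates of $W$ by multiples of $\delta$ are disjoint. Put

$$F(u,z)=u+\sum_{l\in\mathbb Z}(f-P)(u,z-l\delta).$$

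Then $F$ is $C^1$, is $\delta$-periodic in $z$, equals $f$ on $W$, and has derivative in $\mathcal V$. By the definition of $\mathcal V$, each $F(\cdot,z)$ is strictly monotone, hence injective.

We claim that every $2S$-Lipschitz path $c:[0,1]\to\mathbb R^3$ with $F(c(t))=te$ satisfies

$$c_3(1)-c_3(0)\le5\delta. \tag{3.8}$$

By periodicity we may assume that $-\delta\le c_3(0)<0=\Gamma_3(0)$. Suppose there is a first time $t_1$ with $c_3(t_1)=\Gamma_3(t_1)$. Injectivity gives $c(t_1)=\Gamma(t_1)$. Any cluster point $\xi$ of $(c(t_1)-c(t))/(t_1-t)$ as $t\uparrow t_1$ then satisfies

$$\|\xi\|\le2S,\qquad Df(\Gamma(t_1))\xi=e,\qquad \xi_3\ge\Gamma_3'(t_1),$$

contrary to (3.5). Hence $c_3(1)<\Gamma_3(1)<4\delta$, and (3.8) follows.

*Step 4. The triangle.* For each $i$ put $G_i=F\circ\Lambda_i$, with $F$ built for that index. Then $DG_i\in\mathcal U$, and $G_i(u,z)=u$ unless $u$ is within $\eta$ of the segment $[0,e_i]$. In particular $\|G_i-P\|\le K\eta$ everywhere.

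Let $c$ be $S$-Lipschitz with $G_i(c(t))=te_i$. Apply (3.8) to $\Lambda_ic$ and use $\|Pc(t)-te_i\|\le K\eta$. If $20K\eta\le1$, we obtain

$$c_3(1)-c_3(0)\le5\delta-10\delta(1-2K\eta)\le-4\delta. \tag{3.9}$$

Take the equilateral triangle centered at $0$ whose consecutive side vectors are $(1+2\delta/S)e_i$. Let $\Sigma_i=[y_i,y_i+e_i]$ be the middle part of its $i$-th side. These three segments are disjoint, and the end of each is within $2\delta/S$ of the start of the next. Take $\eta$ so small that $(K+2)\eta$ is less than their mutual distances, and put

$$G(u,z)=u+\sum_{i=1}^3(G_i-P)(u-y_i,z).$$

The summands have disjoint supports. So $G$ is $C^1$, periodic in $z$, equal to $P$ for $\|u\|\ge3/4$, and satisfies $DG\in\mathcal U$ and $\|G-P\|\le K\eta$. If $G(u,z)\in\Sigma_i$, the other two summands vanish at $(u,z)$.

Suppose that $G$ had an $S$-Lipschitz right inverse on the unit disc. By (3.9) its height would fall by at least $4\delta$ along each $\Sigma_i$. It could rise by at most $2\delta$ across each corner. This is impossible on a closed circuit.

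*Step 5. Gluing.* A mapping satisfying the rank condition is open. If it is also periodic in $z$ and equals $P$ for $\|u\|\ge1$, its norm on the cylinder $\{\|u\|\le1\}$ attains its maximum on the boundary. Hence

$$\text{it maps the cylinder }\{\|u\|\le1\}\text{ into the closed unit disc.} \tag{3.10}$$

For $k\ge1$ let $r_k=4^{-k}$, and let $O_k$ be the closed disc with center $o_k=3r_ke_1$ and radius $r_k$. These discs are disjoint. Let $G^k$ be the mapping of Step 4 for $S=k$, with $K\eta\le r_k$. Define

$$T(u,z)=u+\sum_{k\ge1}r_k\,(G^k-P)\Big(\frac{u-o_k}{r_k},\frac z{r_k}\Big).$$

Off the axis $u=0$, this mapping is $C^1$ with derivative in $\mathcal U$. Since $\|T(u,z)-u\|\le\|u\|^2$, it is differentiable on the axis with derivative $P$. So $T$ is Lipschitz and satisfies the uniform rank condition.

By (3.10), $T^{-1}(O_k)\subset O_k\times\mathbb R$. A Lipschitz right inverse of $T$ near $0$ would therefore rescale, for large $k$, to a $k$-Lipschitz right inverse of $G^k$ on the unit disc. This contradicts Step 4. $\square$

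The mappings $G$ of Step 4 are continuously differentiable and have derivatives in one fixed set $\mathcal U$. Thus, even for $C^1$ mappings, a convex set of surjective matrices containing all the derivatives need not bound the Lipschitz constant of a right inverse on a disc of given size.

## 4. THE SOLUTION SET AND HÖLDER EXPONENTS

The same matrices show that the Hölder exponent in Proposition 2.3 cannot always be taken close to one.

**Theorem 4.1.** *There is a number $d>1$ with the following properties.*

*(a) For $n>m\ge2$ there is $T:\mathbb R^n\to\mathbb R^m$, with $T(0)=0$ and satisfying the uniform rank condition, whose zero set has Hausdorff dimension at least $n-m-1+d$ in every neighborhood of $0$. No local retraction at $0$ is Hölder with exponent greater than $1/d$.*

*(b) For $n>m\ge3$ there is $T:\mathbb R^n\to\mathbb R^m$, with $T(0)=0$ and satisfying the uniform rank condition, such that no right inverse on a neighborhood of $0$ is Hölder with exponent greater than $1/d$.*

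*Proof. Step 1. Lengthening the zero set.* Now let $\mathcal V=\{A: A\Lambda_1\in\mathcal U\}$. Since it is open, there is $s^*>1$ such that $A_{a,s}\in\mathcal V$ for all $a\in E_1$ and $0\le s\le s^*$. For a large integer $M$ put $s_j=js^*/M$. By (3.3) there are positive $q_l$, with sum $1$, such that $\sum q_la_l=0$. Hence

$$v_{a,s_j}=\tfrac12v_{a,s_{j-1}}+\tfrac12v_{a,s_{j+1}}\quad(0<j<M),\qquad (0,1)=\sum_{l=1}^3q_l\,\frac{v_{a_l,s_1}}{1-s_1}. \tag{4.1}$$

A *piece* of $f$, of type $(a,s)$ and weight $w>0$, is a segment $[x,x+wv_{a,s}]$ in a neighborhood of which $f=A_{a,s}(\cdot-x)$. Pieces with $s=0$ are called vertical.

We claim that, if $M$ is large, a piece of type $(a,s_j)$ with $j<M$ can be split according to (4.1). More precisely, a modification in any given neighborhood of the piece produces finitely many disjoint pieces there, with total weights as close as we wish to the following:

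- $w/2$ for each of the types $(a,s_{j\pm1})$, if $j>0$;
- $wq_l/(1-s_1)$ for each of the types $(a_l,s_1)$, if $j=0$.

To see this, multiply the relevant identity in (4.1) by $w$. It expresses $wv_{a,s_j}$ as a relative interior point of a segment or a triangle. Choose a continuous loop in that simplex with mean $wv_{a,s_j}$ which rests at the vertices for nearly the proportions of time prescribed by (4.1). Integrating this loop at high frequency gives $C^1$ arcs converging uniformly to the piece.

The simplex has diameter $O(w/M)$. In orthonormal coordinates whose third axis points along the piece, the arcs are therefore ascending and satisfy (2.2), provided $M$ is large. This choice of $M$ is independent of the piece. Lemma 2.5 makes $f$ vanish on such an arc.

The arc contains disjoint straight segments with the desired directions. Let $I$ be one of them, and let $f^*$ be the affine mapping of the desired type that vanishes on $I$. Replace $f$ by $f+\beta\chi(f^*-f)$. Here $\beta$ is a cutoff along $I$, supported in its relative interior and equal to $1$ on most of it, and $\chi$ is the function (2.1) of the distance to $I$. Since $\|f^*-f\|\le2L\operatorname{dist}(\cdot,I)$, the new derivative is within $O(\nu)$ of a convex combination of $Df$ and $Df^*$. For small $\nu$ it lies in $\mathcal V$, which proves the claim.

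Split a vertical piece once, and then keep splitting all pieces with $0<j<M$. Up to arbitrarily small losses, the weights evolve as for a simple random walk started at $1$ and stopped at $0$ or $M$. This walk reaches $0$ with probability $1-1/M$. So in finitely many steps the total length of vertical pieces can be multiplied by nearly

$$\frac{1-1/M}{1-s^*/M}>1.$$

Start from a vertical piece of $P$ in the open unit ball and repeat this procedure. We obtain a modification $f$ of $P$ in that ball with finitely many disjoint vertical pieces of total length greater than $4$. For small $r$ we can then choose $N$ disjoint closed balls $B_i$ of radius $r$ inside the open unit ball, with $Nr>1$, such that $f=P(\cdot-x^i)$ near $B_i$, where $x^i$ is the center of $B_i$.

*Step 2. Proof of (a).* Put $F_0=P$. Let $F_{j+1}$ equal $f$ outside the balls $B_i$, and $rF_j((x-x^i)/r)$ on $B_i$. Each $F_j$ is $C^1$ with derivative in $\mathcal V$. There are $N^j$ balls of generation $j$, of radius $r^j$, on which $F_j$ is a translate of $P$. Outside them all later mappings agree with $F_j$.

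Thus $F_j$ converges uniformly to a mapping $F$ satisfying the uniform rank condition. Its zero set $Z$ contains the self-similar Cantor set $\mathcal C$ determined by these balls. By [11], the Hausdorff dimension of $\mathcal C$ is

$$d=\frac{\log N}{\log(1/r)}>1.$$

Let $B$ be a ball of any generation. We claim that every path in $Z$ joining the lowest and the highest point of $B$ contains $\mathcal C\cap B$.

The set $Z_j=F_j^{-1}(0)$ is a closed one-dimensional submanifold. It is connected by Proposition 2.3, and it coincides with the axis outside the unit ball. So it is homeomorphic to a line, and its part in the closed unit ball is the arc between the two poles. By self-similarity, for large $j$ the set $Z_j\cap B$ is the arc of $Z_j$ between the poles of $B$.

The set $Z$ meets the boundary of each ball of generation $j$ only at its poles. Projecting horizontally onto the vertical diameter inside each such ball therefore maps $Z$ continuously into $Z_j$. The image of our path must cover $Z_j\cap B$. So the path meets every ball of generation $j$ in $B$. Letting $j\to\infty$ proves the claim.

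An $\alpha$-Hölder path has an image of dimension at most $1/\alpha$. Hence

$$\text{for }\alpha>1/d,\text{ no }\alpha\text{-Hölder path in }Z\text{ joins the poles of }B. \tag{4.2}$$

Let $T$ be $F$ with a point of $\mathcal C$ translated to the origin. Every neighborhood of the origin contains one of the translated balls $B$. An $\alpha$-Hölder local retraction would map the vertical diameter of such a ball to a path forbidden by (4.2). This proves (a) for $n=3$, $m=2$, and (3.1) gives the other dimensions.

*Step 3. Proof of (b).* Put $\hat F(u,z)=u+\sum_{l\in\mathbb Z}(F-P)(u,z-2l)$, and fix $\alpha\in(1/d,1]$. By (4.2), an $\alpha$-Hölder path in $\hat F^{-1}(0)$ cannot cross a slab $|z-2l|\le1$. So its height varies by at most $4$.

With $r_k$ and $o_k$ as in Section 3, define $T:\mathbb R^4\to\mathbb R^3$ by

$$T(u,z,t)=\Big(u+\sum_{k\ge1}r_k\,(\hat F-P)\Big(\frac{u-o_k}{r_k},\frac{z-(-1)^kt}{r_k}\Big),\ t\Big).$$

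This is a uniform limit of $C^1$ mappings whose derivatives have the form $\begin{pmatrix}A&b\\0&1\end{pmatrix}$ with $A\in\mathcal V$ and $b$ bounded. So $T$ satisfies the uniform rank condition.

Suppose that $\varphi$ is an $\alpha$-Hölder right inverse near $0$, and write $\varphi(o_k,t)=(u_k(t),z_k(t),t)$. By (3.10), $u_k(t)\in O_k$. Therefore

$$t\mapsto r_k^{-1}\big(u_k(t)-o_k,\ z_k(t)-(-1)^kt\big)$$

is an $\alpha$-Hölder path in $\hat F^{-1}(0)$. For a fixed small $t>0$ and all large $k$ we get

$$|z_k(t)-z_k(0)-(-1)^kt|\le4r_k.$$

But $z_k(t)-z_k(0)$ converges as $k\to\infty$, because $\varphi$ is continuous. This is a contradiction. Adding variables as in (3.1) completes the proof. $\square$

## 5. STABILITY OF THE PROXIMAL POINT METHOD

Given the functions $g_k$, a *stable selection* of the method (1.2) at a zero $\bar x$ is a sequence of functions $x_k(x_0,p)$, defined on one neighborhood of $(\bar x,0)$, with three properties: they satisfy (1.2), they converge pointwise to solutions of (1.1), and they have a common Lipschitz constant.

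**Theorem 5.1.** *Let $n\ge m\ge1$. In (ii)–(iv), $T$ ranges over all locally Lipschitz mappings from $\mathbb R^n$ to $\mathbb R^m$ satisfying the rank condition at a zero $\bar x$. The following are equivalent:*

*(i) $m=1$ or $m=n$;*

*(ii) every such $T$ has a Lipschitz right inverse $\varphi$ near $0$ with $\varphi(0)=\bar x$;*

*(iii) every such $T$ has a Lipschitz local retraction at $\bar x$;*

*(iv) for every such $T$ there is $\lambda>0$ such that (1.2) has a stable selection whenever the $g_k$ vanish at $0$ and are $\lambda$-Lipschitz on a common neighborhood of $0$.*

*Proof.* Assume (i). If $m=1$, choose $v$ with $Av>0$ for all $A\in\partial T(\bar x)$, and a linear $Q:\mathbb R^n\to\mathbb R^{n-1}$ with kernel $\mathbb Rv$. If $m=n$, let $Q$ be the mapping into $\{0\}$. By Theorem 2.2, the mapping $(T,Q)$ has a local inverse $\Psi$ with some Lipschitz constant $\kappa$. Then $\Psi(\cdot,Q\bar x)$ gives (ii), and $x\mapsto\Psi(0,Qx)$ gives (iii).

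For (iv) we argue as in [1, Theorem 4.4]. Take $\lambda<1/(2\kappa)$ and put $x^*=\Psi(p,Qx_0)$. For $(x_0,p)$ near $(\bar x,0)$, the mapping

$$x\mapsto\Psi\big(p-g_k(x-x_k),\,Qx_0\big)$$

is a contraction of the closed ball with center $x^*$ and radius $\|x_k-x^*\|$ into itself. Its fixed point $x_{k+1}$ satisfies (1.2) and $\|x_{k+1}-x^*\|\le2\kappa\lambda\|x_k-x^*\|$.

For two sets of data let $\epsilon_k=\|x_k-x_k'\|$ and $\Delta=\|p-p'\|+\|Q(x_0-x_0')\|$. Then

$$\epsilon_{k+1}\le\kappa\Delta+\kappa\lambda(\epsilon_{k+1}+\epsilon_k).$$

By induction, $\epsilon_k\le\max\{\epsilon_0,\ \kappa\Delta/(1-2\kappa\lambda)\}$, which proves (iv).

If (i) fails, Theorem 3.1 contradicts (ii) and Theorem 4.1(a) contradicts (iii). A stable selection gives the Lipschitz right inverse $p\mapsto\lim_k x_k(\bar x,p)$, so Theorem 3.1 contradicts (iv) as well. $\square$

The last argument does not use the functions $g_k$. For the mapping of Theorem 3.1 there is thus no stable selection for any choice of proximal terms.

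The loss of Lipschitz dependence can also occur in the very first step. Let $T:\mathbb R^3\to\mathbb R^2$ be the mapping of Theorem 3.1, and apply the method to $T-\lambda P$ with $g_k=\lambda P$ and $p=0$. For small $\lambda>0$ the rank condition persists. By the extended Lyusternik–Graves theorem [1, Theorem 2.2], the regularity modulus of $T-\lambda P$ stays bounded as $\lambda\to0$, so the hypotheses of [1, Theorem 3.1] hold. The first step is

$$T(x_1)=\lambda Px_0.$$

By Theorem 3.1, $x_1$ cannot be chosen as a Lipschitz function of $x_0$ on any neighborhood of the solution $0$.

We do not know whether, for $m=2$, the rank condition always provides right inverses with every Hölder exponent less than one.

## REFERENCES

[1] F. J. Aragón Artacho, A. L. Dontchev, M. H. Geoffroy, Convergence of the proximal point method for metrically regular mappings. *ESAIM Proc.*, **17** (2007) 1–8.

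[2] F. J. Aragón Artacho, M. H. Geoffroy, Uniformity and inexact version of a proximal method for metrically regular mappings. *J. Math. Anal. Appl.*, **335** (2007) 168–183.

[3] F. J. Aragón Artacho, M. Gaydu, A Lyusternik–Graves theorem for the proximal point method. *Comput. Optim. Appl.*, **52** (2012) 785–803.

[4] A. V. Arutyunov, A. F. Izmailov, S. E. Zhukovskiy, Continuous selections of solutions for locally Lipschitzian equations. *J. Optim. Theory Appl.*, **185** (2020) 679–699.

[5] D. Bartl, M. Fabian, Can Pourciau's open mapping theorem be derived from Clarke's inverse mapping theorem easily? *J. Math. Anal. Appl.*, **497** (2021) 124858.

[6] F. H. Clarke, On the inverse function theorem. *Pacific J. Math.*, **64** (1976) 97–102.

[7] F. H. Clarke, *Optimization and Nonsmooth Analysis*. Wiley, New York, 1983.

[8] A. L. Dontchev, Bartle–Graves theorem revisited. *Set-Valued Var. Anal.*, **28** (2020) 109–122.

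[9] D. Dorsch, H. Th. Jongen, J.-J. Rückmann, V. Shikhman, On the local representation of piecewise smooth equations as a Lipschitz manifold. *J. Math. Anal. Appl.*, **411** (2014) 916–930.

[10] M. Gromov, *Partial Differential Relations*. Springer, Berlin, 1986.

[11] J. E. Hutchinson, Fractals and self-similarity. *Indiana Univ. Math. J.*, **30** (1981) 713–747.

[12] A. F. Izmailov, On a problem of existence of a nondegeneracy subspace for a convex compact family of epimorphisms (in Russian). In *Theoretical and Applied Problems of Nonlinear Analysis*, Computing Center RAS, Moscow, 2010.

[13] R. V. Kohn, S. Serfaty, A deterministic-control-based approach to motion by curvature. *Comm. Pure Appl. Math.*, **59** (2006) 344–407.

[14] B. H. Pourciau, Analysis and optimization of Lipschitz continuous mappings. *J. Optim. Theory Appl.*, **22** (1977) 311–351.

[15] D. Sullivan, Cycles for the dynamical study of foliated manifolds and complex manifolds. *Invent. Math.*, **36** (1976) 225–255.
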